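# The Limits of Hiding the Decision State in Differentially Private Distributed Optimization over Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurately each of $n$ agents in a directed network can learn the minimizer of a sum of smooth, strongly convex costs on $\mathbb R^p$. Every message is overheard, and agent $j$ requires $\epsilon_j$-differential privacy against bounded changes of its gradient. The method SD-Push-Pull hides part of the gradient state, and its error bound has order $1/\min_j\epsilon_j$. We determine how far this order can be improved when the decision state may be hidden as well.

Only the agent with the smallest budget $\epsilon_1$ can gain. We give a formula for its minimax error in terms of all the budgets and the number $K$ of gradient evaluations. The lower bound covers all interactive protocols without pre-shared secrets. An algorithm matches it up to a factor depending only on the condition number $\kappa$, provided that $p\ge3$, $\kappa\ge3$, finite budgets are at most 1, the known bound on the optimum is not too small, and $K$ is at least logarithmic.

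If the other agents share a much larger finite budget $\epsilon$ and $K$ is large, the optimal error scales as $\epsilon_1^{-p/(p+1)}\epsilon^{-1/(p+1)}$. If they need no privacy, the protected agent can converge to the exact optimum, and the optimal rate is $(nK)^{-1/p}$.

## I. INTRODUCTION

Networks of sensors, generators and learning devices often have to agree on a decision that minimizes the sum of their individual costs. Consensus-based methods solve such problems by local exchanges [2], and Push-Pull does so at a linear rate over directed graphs [3]. The exchanged messages, however, carry information about the costs to anyone who listens to the links.

Differential privacy limits this information. Huang et al. [4] perturbed the transmitted states. Ding et al. [5] perturbed states and directions, and showed that state perturbation cannot be both private and exact. Nozari et al. [6] perturbed the costs themselves. Building on Wang's state decomposition [7], Chen et al. [1] proposed SD-Push-Pull, which splits each gradient state into a shared and a hidden part and lets each agent choose its own budget. Their Remark 2 observes that the error bound has order $1/\min_j\epsilon_j$, and they leave better accuracy as future work.

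In SD-Push-Pull the eavesdropper can compute every estimate of the optimum. An agent has no need to transmit its final estimate, though. It could split its decision state too, and use the hidden part to undo its own noise. For averaging, this removes the effect of its own budget entirely. For optimization there is an obstacle: the agent needs the other agents' gradients at a point that it may not disclose.

Private outputs are familiar from joint differential privacy, where a trusted coordinator is available [8]. Without a coordinator, Kairouz et al. [9] proved that randomized response is optimal for parties holding one bit each, so there a party's own budget does not affect its own accuracy. Work on personalized budgets such as [10] concerns a published estimate.

Two results on hiding queries are the closest to ours. Xu et al. [11] hide an optimizer from an adversary who sees queries but not answers. Under their privacy notion, which is not differential privacy, the query cost for scalar and separable functions remains logarithmic in the accuracy. Patel et al. [12] showed, in the balls-and-bins model, that $\epsilon$-private retrieval of one of $N$ records must touch $\Omega(Ne^{-\epsilon})$ records. In neither work do the answering parties have privacy budgets.

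Under Assumptions 1–3 below, the contributions are the following.

1. We give an algorithm that decomposes the decision state, bound the error of every agent when $K$ is at least logarithmic (**Theorem 1**), and prove its privacy (**Theorem 2**).
2. We prove lower bounds for every protocol (**Theorem 3**). For $p\ge3$ they match Theorem 1 up to a factor depending only on $\kappa$, uniformly in $n$, $p$, $K$ and the budgets. For $p\le2$ an additional factor $n^{1/p}$ remains.
3. We evaluate the minimax error when only one agent needs privacy and when the other agents share one budget (**Corollaries 1 and 2**).

*Notations:* $\|\cdot\|$ is the Euclidean norm, and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. A $\mathrm{Lap}(\theta)$ vector has $p$ independent Laplace coordinates of scale $\theta$, and $\mathrm{Lap}(0)=0$. The letter $c$ denotes positive absolute constants, and $C$ denotes constants depending only on $\kappa$. The symbol $\asymp$ means equality up to such constants. Nearest-point ties are broken by a fixed rule. We often use the volume bound that a ball of radius $k\tau$ contains at most $(2k+1)^p$ points with pairwise distances at least $\tau$.

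## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Network Model

There are $n\ge2$ agents, and agent $j$ holds a cost $f_j:\mathbb R^p\to\mathbb R$.

**Assumption 1.** The directed communication graph is strongly connected.

The common-root assumption of [1] implies this for the union of the push and pull graphs. An agent *publishes* a message by having it relayed to everyone, which takes at most $n-1$ rounds.

A *protocol* runs for finitely many rounds. The agents have independent random seeds, and each evaluates its own gradient at no more than $K$ adaptively chosen points. Messages are arbitrary measurable functions of what the sender knows, and their length is unrestricted. The *transcript* $\Pi$ consists of all messages. At the end, agent $i$ computes an estimate $\hat x_i$, which it does not transmit.

### B. Differential Privacy

**Assumption 2.** Each $f_j$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $\kappa=L/\mu\ge3$.

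**Definition 1.** Two function sets satisfying Assumption 2 are *$j$-adjacent* if they differ only in $f_j$ and $\sup_x\|\nabla f_j(x)-\nabla f_j'(x)\|\le\delta$.

**Definition 2.** A protocol is *private* if $P(\Pi\in\mathcal O)\le e^{\epsilon_j}P'(\Pi\in\mathcal O)$ for every $j$, every $j$-adjacent pair and every measurable $\mathcal O$. The value $\epsilon_j=\infty$ imposes no constraint.

In [1], a cost may be replaced arbitrarily, but gradients are assumed bounded along the trajectory. The privacy proof there uses that assumption only to bound the difference of two gradients. We take this difference bound as the definition, because strongly convex functions have unbounded gradients. SD-Push-Pull is private in our sense, with $\delta$ equal to twice its gradient bound.

### C. Problem Formulation

The agents seek the minimizer $x^\star$ of $F=\frac1n\sum_jf_j$, knowing that $\|x^\star\|\le R$. All parameters other than the costs are public. The minimax error of agent $i$ is
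$$\mathcal E_i=\inf_{\text{private protocols}}\ \sup_{f_1,\dots,f_n:\ \|x^\star\|\le R}\|\hat x_i-x^\star\|_{L^2}.$$
Let
$$r_j=\frac{p\delta}{n\mu\epsilon_j},\qquad r=\Big(\sum_{j\ge1}r_j^2\Big)^{1/2},\qquad b=\Big(\sum_{j\ge2}r_j^2\Big)^{1/2}.$$

**Assumption 3.** Every $\epsilon_j$ lies in $(0,1]\cup\{\infty\}$, the smallest budget is $\epsilon_1\le1$, and $R\ge2\sum_jr_j$.

For $j\ge2$ and $t\ge0$, define
$$\gamma_j(t)=\epsilon_j\max\{1,\mu t/\delta\},\qquad I_j(t)=\min\{K,\gamma_j(t),\gamma_j(t)^2\},\qquad \phi_j(t)=(t/r_1)^pI_j(t).$$
The central quantity of the paper is
$$\omega=\max\Big\{\frac1n\sum_{j\ge2}t_j:\ 0\le t_j\le r_1,\ \sum_{j\ge2}\phi_j(t_j)\le1\Big\}.\tag{1}$$
For $p\ge3$ and $K\ge C\ln(nR/r_1)$, we will prove that
$$\mathcal E_1\asymp b+\omega,\qquad \mathcal E_i\asymp r\quad(i\ge2).\tag{2}$$

Informally, agent 1 must conceal the optimum within a ball of radius $r_1$. This ball has about $(r_1/t)^p$ cells of radius $t$, and agent $j$ can report on about $I_j(t)$ of them. Thus $\phi_j(t)$ is the chance that it reports on the cell that agent 1 needs.

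Taking $t_2=r_1/K$ and the other $t_j=0$ in (1) gives the left inequality in
$$r_1/(nK)\le\omega\le r_1.\tag{3}$$
Dividing the costs and $\delta$ by $\mu$ changes none of these quantities. In Sections III–VI and the Appendix we therefore set $\mu=1$ and $L=\kappa$.

## III. A PRIVATE ALGORITHM VIA DECISION-STATE DECOMPOSITION

Agent 1 writes its estimate as $x^\alpha+x^\beta$. The shared substate $x^\alpha$ is computed by all agents. The hidden substate $x^\beta$ is computed from noisy descriptions of the other gradients around $x^\alpha$, and it never influences a message.

To describe these gradients, we map $\mathbb R^p$ onto the open unit ball $\mathbb B$ by $u(y)=y/(r_1+\|y\|)$. The inverse map is $y(u)=r_1u/(1-\|u\|)$. Given $x^\alpha$, put
$$G_j(u)=(1-\|u\|)^2\big[\nabla f_j(x^\alpha+y(u))-\nabla f_j(x^\alpha)\big],$$
so that
$$\nabla f_j(x^\alpha+y)=\nabla f_j(x^\alpha)+(1+\|y\|/r_1)^2\,G_j(u(y)).\tag{4}$$

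---

**Algorithm 1.** Decision-state decomposition

**Step 1.** Set $T=\lceil\kappa\ln(R/\omega)\rceil$, $\varrho=\sqrt{1-1/\kappa}$, $w_k=(1-\varrho)\varrho^{T-k}$ and $x_0^\alpha=x^\beta_0=0$.

**Step 2.** For $k=1,\dots,T$:

1. Each agent $j$ publishes $\nabla f_j(x^\alpha_{k-1})+\mathrm{Lap}\big(3\sqrt p\,\delta/(w_k\epsilon_j)\big)$.
2. All agents obtain $x_k^\alpha$ by subtracting $1/\kappa$ times the mean of these vectors from $x_{k-1}^\alpha$.

Agents $i\ge2$ output $x^\alpha:=x_T^\alpha$. If $r_1\le b$, agent 1 does too and the algorithm stops.

**Step 3.** Each agent $j\ge2$ publishes $\nabla f_j(x^\alpha)+\zeta_j$, where $\zeta_j\sim\mathrm{Lap}(3\sqrt p\,\delta/\epsilon_j)$. Agent 1 uses these vectors and its own gradient to form $g=\nabla F(x^\alpha)+\zeta$, where $\zeta=\frac1n\sum_{j\ge2}\zeta_j$.

**Step 4.** For $k=1,\dots,T$:

1. Each agent $j\ge2$ publishes a fresh batch, described below, which defines an estimate $\hat G_{jk}$ of $G_j$.
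2. With $y=x^\beta_{k-1}$, agent 1 computes
$$\hat g_k=g+\frac{\nabla f_1(x^\alpha+y)-\nabla f_1(x^\alpha)}n+\Big(1+\frac{\|y\|}{r_1}\Big)^2\frac1n\sum_{j\ge2}\hat G_{jk}(u(y)).$$
3. It lets $x_k^\beta$ be the projection of $y-\hat g_k/\kappa$ onto the ball of radius $\|g\|$ about the origin.

Agent 1 outputs $x^\alpha+x_T^\beta$.

---

The batches use nets of $\mathbb B$. Let $U_0=\{0\}$, and for $\ell\ge1$ let $U_\ell$ be a maximal $2^{-\ell}$-separated subset of $\mathbb B$. Then $|U_\ell|\le(3\cdot2^\ell)^p$, and every point of $\mathbb B$ is within $2^{-\ell}$ of $U_\ell$. The *parent* $v^-$ of $v\in U_\ell$ is its nearest point in $U_{\ell-1}$. Write $h_\ell=2^{-\ell}r_1$.

The *resolution* $t_j$ of agent $j$ is the largest $t\in(0,r_1]$ such that
$$\phi_j(t)\le\frac{t}{2n\omega}\quad(p\ge3),\qquad\qquad \phi_j(t)\le1\quad(p\le2).\tag{5}$$
Its *depth* $m_j$ is the largest $m\ge1$ with $h_m\ge12t_j$. If there is none, then $m_j=0$, its batches are empty and $\hat G_{jk}=0$. The *chain* of $u\in\mathbb B$ for agent $j$ consists of its nearest point $v_{m_j}(u)$ in $U_{m_j}$ and the ancestors $v_{\ell-1}(u)=v_\ell(u)^-$.

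*Batches for $p\ge3$.* Agent $j$ draws
$$M_{jk}=\big\lceil w_k\min\{K/8,\gamma_j(t_j)\}\big\rceil$$
independent pairs $(\ell,v)$, with $1\le\ell\le m_j$ and $v\in U_\ell$, from the distribution
$$q_j(\ell,v)=\frac{2^{\ell/2}}{|U_\ell|\sum_{l=1}^{m_j}2^{l/2}}\ \ge\ \frac{2^{(\ell-m_j)/2}}{4|U_\ell|}.$$
It publishes each pair together with
$$Y=G_j(v)-G_j(v^-)+\mathrm{Lap}\Big(\frac{36\kappa\sqrt p\,M_{jk}\min\{\delta,h_\ell\}}{w_k\epsilon_j}\Big).$$
The estimate $\hat G_{jk}(u)$ is the batch average of $\mathbf 1[v=v_\ell(u)]\,Y/q_j(\ell,v)$.

*Batches for $p\le2$.* For every $v\in U_{m_j}$, agent $j$ publishes $G_j(v)+\mathrm{Lap}\big(6\sqrt p\,\delta|U_{m_j}|/(w_k\epsilon_j)\big)$. The estimate $\hat G_{jk}(u)$ is the entry at $v_{m_j}(u)$. All batches reuse the same gradient evaluations.

**Remark 1.** Unequal allocation of the budget over iterations is known, for example from [13]. The sampling scheme adapts the multilevel method of Heinrich and Sindambiwe [14] for parametric integration. Its benefit here is that fine increments have both small size and small sensitivity. Unlike SD-Push-Pull, Algorithm 1 relays messages and uses global parameters, since its purpose is to locate the limit on accuracy.

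## IV. CONVERGENCE ANALYSIS

### A. Preliminary Analysis

Under Assumption 2, the map $x\mapsto x-\nabla F(x)/\kappa$ is $\varrho^2$-Lipschitz. This standard fact also holds after a linear function is added to $F$. The parameters in Step 1 satisfy
$$\sum_kw_k\le1,\qquad\sum_k\frac{\varrho^{2(T-k)}}{w_k}\le\frac1{(1-\varrho)^2},\qquad\varrho^{2T}R\le\omega.\tag{6}$$

A sum of independent Laplace variables has fourth moment at most six times its squared variance. Hence the mean noise in iteration $k$ of Step 2 has $L^4$ norm at most $6^{1/4}\sqrt{18}\,r/w_k\le7r/w_k$. Likewise $\|\zeta\|_{L^4}\le7b$. Contraction, (3) and (6) now give
$$\|x^\alpha-x^\star\|_{L^4}\le\varrho^{2T}R+\frac{7r}{\kappa}\sum_k\frac{\varrho^{2(T-k)}}{w_k}\le Cr.\tag{7}$$

### B. Supporting Lemmas

Put $\omega'=\omega$ for $p\ge3$, and $\omega'=n^{1/p}\omega$ for $p\le2$.

**Lemma 1.** The function $G_j$ vanishes at $0$ and is $3\kappa r_1$-Lipschitz on $\mathbb B$. In particular, $\|G_j(v)-G_j(v^-)\|\le6\kappa h_\ell$ for $v\in U_\ell$.

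*Proof.* The bracket in the definition of $G_j$ has norm at most $\kappa r_1/(1-\|u\|)$. Its local Lipschitz constant is at most $\kappa r_1/(1-\|u\|)^2$. By the product rule, the local Lipschitz constant of $G_j$ is at most $2\kappa r_1+\kappa r_1$, and $\mathbb B$ is convex. The last claim follows from $\|v-v^-\|\le2^{1-\ell}$. ∎

**Lemma 2.** We have $\frac1n\sum_{j\ge2}t_j\le2\omega'$ and $h_{m_j}\le24t_j$. If $m_j\ge1$, then (5) is an equality at $t_j$, and
$$(3\cdot2^{m_j})^p\le4^{-p}(r_1/t_j)^p.\tag{8}$$

*Proof.* Since $I_j$ is nondecreasing, $\phi_j(\lambda t)\le\lambda^p\phi_j(t)$ for $0\le\lambda\le1$.

Let $p\ge3$, and suppose that $\lambda=2n\omega/\sum_jt_j<1$. By (5), the vector $(\lambda t_j)$ is feasible in (1). Its value is $2\omega$, a contradiction. For $p\le2$, the vector $(n^{-1/p}t_j)$ is feasible, which gives the first claim directly.

By the definition of the depth, $h_{m_j+1}<12t_j$. If $m_j\ge1$, then also $h_{m_j}\ge12t_j$. This gives (8) and $t_j<r_1$, so equality in (5) follows by continuity. ∎

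### C. Main Results

The next lemma controls the gradient estimates. Let $\mathcal F$ be the $\sigma$-algebra generated by Steps 2 and 3.

**Lemma 3.** For every fixed $u\in\mathbb B$ and every $k$,
$$\mathbb E\Big[\Big\|\frac1n\sum_{j\ge2}\big(\hat G_{jk}(u)-G_j(u)\big)\Big\|^2\,\Big|\,\mathcal F\Big]\le C\,\frac{\omega'^2}{w_k^2}.$$

*Proof.* The proof is given in Appendix A. ∎

**Theorem 1.** Let Assumptions 1–3 hold, and let $K\ge C\ln(nR/r_1)$ with $C$ sufficiently large. Then Algorithm 1 uses at most $K$ gradient evaluations per agent. Whenever $\|x^\star\|\le R$,
$$\|\hat x_1-x^\star\|_{L^2}\le C(b+\omega'),\qquad\|\hat x_i-x^\star\|_{L^2}\le Cr\quad(i\ge2).$$

*Proof.* Inequality (7) proves the bound for $i\ge2$. It also covers agent 1 when $r_1\le b$, since then $r\le\sqrt2\,b$. We may thus assume $r_1>b$, so that $r\le\sqrt2\,r_1$.

Let $\tilde x$ minimize $F(x)+\langle\zeta,x\rangle$. Strong convexity, smoothness and (7) give
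$$\|\tilde x-x^\star\|\le\|\zeta\|,\qquad\|\tilde x-x^\alpha\|\le\|g\|,\qquad\|g\|_{L^4}\le Cr_1.$$
In particular, the projection in Step 4 does not increase the distance to $\tilde x-x^\alpha$.

By (4), replacing each $\hat G_{jk}$ by $G_j$ would make $\hat g_k$ equal to $\nabla F(x^\alpha+x^\beta_{k-1})+\zeta$. Given $\mathcal F$, the batches of iteration $k$ are independent of $x^\beta_{k-1}$, so Lemma 3 applies at $u(x_{k-1}^\beta)$. Define
$$d_k=\mathbb E\big[\|x^\alpha+x_k^\beta-\tilde x\|^2\mid\mathcal F\big]^{1/2}.$$
Since $\|x^\beta_{k-1}\|\le\|g\|$, we obtain
$$d_k\le\varrho^2d_{k-1}+C(1+\|g\|/r_1)^2\,\omega'/w_k .$$
By (6), $d_T\le\varrho^{2T}\|g\|+C(1+\|g\|/r_1)^2\omega'$. The bound on $\|g\|_{L^4}$ and $r_1\le R$ give $\|d_T\|_{L^2}\le C\omega'$. Adding $\|\zeta\|_{L^2}\le7b$ proves the error bound.

It remains to count evaluations. Agent 1 makes at most $2T+1$. For $p\ge3$, agent $j\ge2$ makes at most
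$$T+1+2\sum_kM_{jk}\le3T+1+K/4.$$
For $p\le2$ and $m_j\ge1$, Lemma 2 gives $|U_{m_j}|\le4^{-p}I_j(t_j)\le K/4$, so the same bound holds. By (3), $T\le1+\kappa\ln(nKR/r_1)$. The hypothesis on $K$ therefore ensures $3T+1\le3K/4$. ∎

## V. DIFFERENTIAL PRIVACY ANALYSIS

We use the Laplace mechanism and adaptive composition [15]. If a vector changes by at most $S$ in Euclidean norm between adjacent inputs, releasing it with $\mathrm{Lap}(\theta)$ noise costs $\sqrt p\,S/\theta$. The costs of successive, adaptively chosen releases add.

**Theorem 2.** Under Assumptions 1–3, Algorithm 1 is private.

*Proof.* Fix a $j$-adjacent pair with $\epsilon_j<\infty$. Relayed copies add no information. Given the earlier publications, the publications of other agents and the sampled pairs $(\ell,v)$ have the same law under both function sets.

By (6), Step 2 costs at most $\sum_kw_k\epsilon_j/3\le\epsilon_j/3$. Agent 1 publishes nothing else. For $j\ge2$, Step 3 costs $\epsilon_j/3$.

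Given $x^\alpha$, each value of $G_j$ changes by at most $2\delta$. By Lemma 1, an increment at level $\ell$ changes by at most
$$\min\{4\delta,12\kappa h_\ell\}\le12\kappa\min\{\delta,h_\ell\}.$$
Hence batch $k$, of either type, costs at most $w_k\epsilon_j/3$. The total is at most $\epsilon_j$. ∎

**Remark 2.** The estimate $\hat x_1$ depends only on $\Pi$ and $f_1$, so it does not weaken the privacy of the other agents. The privacy of agent 1 requires that $\hat x_1$ stay hidden.

## VI. LOWER BOUNDS FOR ALL PROTOCOLS

**Theorem 3.** Under Assumptions 2 and 3, for every $p\ge1$, every $K\ge1$ and every graph,
$$\mathcal E_1\ge c(b+\omega),\qquad\mathcal E_i\ge cr\quad(i\ge2).$$
Moreover, every estimate computed from the transcript of a private protocol alone has worst-case error at least $cr$.

The last statement covers SD-Push-Pull, whose decision states are functions of the observations defined in [1]. It shows that a hidden decision state is necessary to improve on the order $1/\min_j\epsilon_j$.

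### A. Supporting Lemmas

Suppose that each $f_j$ is determined by a random parameter $\vartheta_j$, and that these parameters are independent. Let $W_j$ consist of $\vartheta_j$ and the seed of agent $j$, so that $\hat x_j$ is a function of $(\Pi,W_j)$. The following facts are standard; compare [9], [16].

**Lemma 4.** The variables $W_1,\dots,W_n$ are independent given $\Pi$. Suppose further that $\epsilon_j<\infty$ and that any two possible gradients $\nabla f_j$ differ by at most $D$ everywhere. Put $\gamma=\epsilon_j\lceil D/\delta\rceil$. Then, for a private protocol:

1. $\mathbb E\,h(\vartheta_j,\Pi)\le e^\gamma\,\mathbb E\,h(\vartheta_j',\Pi)$ for every $h\ge0$, where $\vartheta_j'$ is a copy of $\vartheta_j$ independent of $\Pi$.
2. The mutual information between $\vartheta_j$ and $\Pi$ is at most $2\min\{\gamma,\gamma^2\}$.

*Proof.* Each message is a function of the earlier messages and of one $W_j$. Conditioning on it preserves conditional independence, so the first claim follows by induction.

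Two possible costs are joined by $\lceil D/\delta\rceil$ adjacent steps through their convex combinations, all of which satisfy Assumption 2. After averaging over the other agents, the laws $Q,Q'$ of $\Pi$ given any two values of $\vartheta_j$ satisfy $e^{-\gamma}\le dQ/dQ'\le e^\gamma$. This proves item 1 and gives $\mathrm{KL}(Q\|Q')\le\gamma$. Also,
$$\mathrm{KL}(Q\|Q')\le\int\Big(\frac{dQ}{dQ'}-1\Big)\ln\frac{dQ}{dQ'}\,dQ'\le\gamma(e^\gamma-1),$$
which is at most $2\gamma^2$ for $\gamma\le1$. Convexity of KL gives item 2. ∎

We next construct the instances that force the term $\omega$. The cost of agent 1 points to a secret location, and the other costs contain many small bumps. The bumps are placed at random, so that a coarse bump does not tell the other agents where to look for fine ones.

From now on, $(t_j)$ denotes a maximizer in (1). Set
$$J=\{j\ge2:t_j\ge\omega/2\},\qquad\tau_j=10^{-9}t_j.$$
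The indices outside $J$ contribute at most $\omega/2$ to (1), so $\omega/2\le\frac1n\sum_{j\in J}t_j\le\omega$.

Fix a unit vector $\nu$ and a smooth function $\chi$ equal to 1 on $[0,2]$ and to 0 on $[3,\infty)$. Let $\psi(x)=c_0\langle\nu,x\rangle\chi(\|x\|)$. For a small absolute constant $c_0\le1/2$, we have $\|\nabla\psi\|\le1/2$ and $\|\nabla^2\psi\|_{\rm op}\le1$ in every dimension. On $\|x\|\le2$ we have $\nabla\psi=c_0\nu$.

For $j\in J$, let $V_j$ be a maximal $\tau_j$-separated subset of the ball of radius $r_1$ about the origin. Give each $a\in V_j$ an independent *label*, consisting of a uniform priority in $[0,1]$ and an independent uniform sign $\sigma_a$. Call $a$ *active* if its priority exceeds those of all other points of $V_j$ within distance $6\tau_j$. This is Matérn's hard-core thinning.

Let $z$ be uniform in the same ball and independent of the labels. Define
$$f_1(x)=\|x-nz\|^2,\qquad f_j(x)=\|x\|^2+\sum_{a\in V_j\text{ active}}\sigma_a\tau_j^2\,\psi\Big(\frac{x-a}{\tau_j}\Big)\quad(j\in J),\tag{9}$$
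and let $f_j(x)=\|x\|^2$ for the remaining agents. The bumps of one agent have disjoint supports. All Hessians therefore have eigenvalues in $[1,3]$, and Assumption 2 holds.

Write $P$ for this distribution of instances and seeds. Let $E^\sigma_{j,a}$ be the event that $a\in V_j$ is active with sign $\sigma$. By the volume bound, its probability $\pi_{j,a}$ is at least $13^{-p}/2$.

**Lemma 5.** For every private protocol, every $j\in J$ and every $\sigma=\pm1$, under $P$,
$$\sum_{a\in V_j}\mathbb E\Big(\frac{P(E^\sigma_{j,a}\mid\Pi)}{\pi_{j,a}}-1\Big)^2\le10^{5p}\,I_j(t_j).$$

*Proof.* The proof is given in Appendix B. ∎

### B. Proof of Theorem 3

*The terms $b$ and $r$.* This part is a volume argument in the style of Hardt and Talwar [17]. Take $f_j(x)=\frac12\|x-z_j\|^2$, where the $z_j$ are independent and uniform in balls of radius $nr_j$ about the origin. Then $x^\star=\frac1n\sum_jz_j$ has norm at most $R$.

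If $\epsilon_j<\infty$, Lemma 4 applies with $\gamma\le2p+1\le3p$. Hence
$$\Pr\big(\|z_j-\mathbb E[z_j\mid\Pi]\|\le e^{-4}nr_j\big)\le e^{3p}e^{-4p}\le\tfrac12 .$$
By conditional independence,
$$\mathbb E\|\hat x_i-x^\star\|^2\ge\frac1{n^2}\sum_{j\ne i}\mathbb E\|z_j-\mathbb E[z_j\mid\Pi]\|^2\ge\frac{e^{-8}}2\sum_{j\ne i}r_j^2 .$$
The last sum is $b^2$ for $i=1$. It is at least $r^2/2$ for $i\ge2$, since $r_i\le r_1$. For an estimate based on $\Pi$ alone, the sum runs over all $j$.

*The term $\omega$.* We now use (9). Let $a_j(z)$ be the point of $V_j$ nearest to $z$, so that $\|z-a_j(z)\|\le\tau_j$. For $\sigma=\pm1$, define $P^\sigma$ by
$$\frac{dP^\sigma}{dP}=\prod_{j\in J}\Lambda_j^\sigma,\qquad\Lambda_j^\sigma=\frac{\mathbf 1[E^\sigma_{j,a_j(z)}]}{\pi_{j,a_j(z)}}.$$
Given $z$, the factors are independent with mean 1, so $P^\sigma$ is a probability measure. Under it, every agent in $J$ has a bump of sign $\sigma$ next to $z$.

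Put $s=\frac{c_0}{2n}\sum_{j\in J}\tau_j$. By the choice of $J$, we have $s\ge c\,\omega$ and $s\le\tau_j$ for all $j\in J$. The point $x=z-\sigma s\nu$ is therefore within $2\tau_j$ of $a_j(z)$. Under $P^\sigma$,
$$\nabla F(x)=2(x-z)+\frac{\sigma c_0}n\sum_{j\in J}\tau_j\,\nu=0 .$$
Thus $x^\star=z-\sigma s\nu$, and $\|x^\star\|\le2r_1\le R$.

It remains to show that agent 1 cannot tell $P^+$ from $P^-$. As in the distributed detection bounds of Braverman et al. [18], we reduce this to a sum of single-agent terms. By Lemma 4, the density of $(\Pi,W_1)$ under $P^\sigma$ with respect to its law under $P$ is $\prod_{j\in J}(1+X_j^\sigma)$, where
$$X_j^\sigma=\Big(\frac{P(E^\sigma_{j,a}\mid\Pi)}{\pi_{j,a}}-1\Big)\Big|_{a=a_j(z)}=\mathbb E[\Lambda_j^\sigma-1\mid\Pi,W_1].$$
All expectations below are under $P$.

For agent 1, Lemma 4 applies with $D=4nr_1$ and $\gamma\le5p$. Also $P(a_j(z)=a)\le(\tau_j/r_1)^p$. Item 1 of Lemma 4 and Lemma 5 give
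$$\sum_{j\in J}\mathbb E(X_j^\sigma)^2\le\sum_{j\in J}e^{5p}\Big(\frac{\tau_j}{r_1}\Big)^p10^{5p}I_j(t_j)=(10^{-4}e^5)^p\sum_{j\in J}\phi_j(t_j)\le\frac1{32}.$$

For $j\ne k$, conditional independence gives
$$\mathbb E[X_j^\sigma X_k^\sigma]=\mathbb E[(\Lambda_j^\sigma-1)(\Lambda_k^\sigma-1)]=0,$$
where the last equality follows by conditioning on $z$. Hence also $\mathbb E(\sum_jX_j^\sigma)^2\le1/32$. By Markov's inequality, with probability at least $1/2$ both signs satisfy
$$\Big(\sum_jX_j^\sigma\Big)^2+\sum_j(X_j^\sigma)^2\le\frac14 .$$
Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, both densities are at least $1/e$ on this event.

The worst-case mean squared error is at least its average under $P^+$ and $P^-$. By the parallelogram identity, this average satisfies
$$\frac12\sum_{\sigma=\pm1}\mathbb E\Big[\|\hat x_1-z+\sigma s\nu\|^2\prod_{j\in J}(1+X_j^\sigma)\Big]\ge\frac{s^2}{2e}.$$
Thus $\mathcal E_1\ge c\,\omega$. Together with $\mathcal E_1\ge cb$, this proves the theorem. ∎

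Theorems 1–3 establish (2).

## VII. EXAMPLES

Throughout this section, the hypotheses of Theorem 1 hold and $\epsilon_2=\dots=\epsilon_n=\epsilon$. We state the corollaries for $p\ge3$. They also hold for $p\le2$ if the constants may depend on $n$.

Write $\phi$ for the common function $\phi_j$, and let $t_*$ be the largest $t\le r_1$ with $n\phi(t)\le1$. Then
$$t_*/2\le\omega\le2t_*.\tag{10}$$
The left inequality follows by taking all $t_j=t_*$. For the right one, $\phi(t)/t$ is nondecreasing, so $t\le t_*+nt_*\phi(t)$ on $[0,r_1]$. Summing this over a feasible vector gives the claim.

The eavesdropper of [1] targets one agent and knows all other costs. It is therefore natural to begin with the case in which only one agent needs privacy.

**Corollary 1.** If $\epsilon=\infty$, then
$$\mathcal E_1\asymp\frac{p\delta}{n\mu\epsilon_1}\,(nK)^{-1/p}.$$

*Proof.* Here $b=0$ and $I_j=K$, so $t_*=r_1(nK)^{-1/p}$. Apply (2) and (10). ∎

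In this case Step 4 can be repeated with doubling values of $K$ and the same $x^\alpha$. Its analysis uses only (7), and agent 1 publishes nothing further. Agent 1 thus converges to $x^\star$ in mean square while remaining private over an infinite horizon. Corollary 1 shows that no protocol does so at a linear rate in the worst case.

**Corollary 2.** Let $\epsilon\le1$ and $K\ge p\epsilon/(n\epsilon_1)$, and write $\Delta=\delta/\mu$. Then
$$\mathcal E_1\asymp\frac{p\Delta}{\sqrt n\,\epsilon}+\min\Big\{r_1,\ \frac{r_1}{(n\epsilon^2)^{1/p}},\ \max\Big\{\Big(\frac{r_1^p\Delta^2}{n\epsilon^2}\Big)^{\frac1{p+2}},\Big(\frac{r_1^p\Delta}{n\epsilon}\Big)^{\frac1{p+1}}\Big\}\Big\}.$$
In particular, if $\epsilon_1\le\epsilon\,n^{-1-1/p}$, then
$$\mathcal E_1\asymp\frac{p\delta}{n\mu}\;\epsilon_1^{-p/(p+1)}\,\epsilon^{-1/(p+1)}.$$

*Proof.* On $[0,r_1]$ the bound $K$ in $I_j$ is inactive, and
$$I_j(t)=\max\big\{\epsilon^2,\min\{(\epsilon t/\Delta)^2,\epsilon t/\Delta\}\big\}.$$
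Solving $n\phi(t)\le1$ shows that the displayed minimum is $t_*$. The first claim follows from (2) and (10).

Under the additional condition, $t=(r_1^p\Delta/(n\epsilon))^{1/(p+1)}$ satisfies $p^{p/(p+1)}\Delta/\epsilon\le t\le r_1$. Hence $I_j(t)=\epsilon t/\Delta$ and $n\phi(t)=1$, so $t=t_*$. Since $p^{p/(p+1)}\asymp p$, this term dominates $b$ up to a constant and has the stated order. ∎

**Remark 3.** If the costs are known to have the form $\frac\mu2\|x-z_j\|^2$, one Laplace release from each other agent gives agent 1 the error $\sqrt2\,b$, whatever its own budget. The term $\omega$ therefore separates optimization from averaging. At the other extreme, if $nK\le2^p$, then $t_j=r_1/2$ is feasible in (1) and $\omega\ge r_1/4$. In that case hidden states of any kind improve the minimax error by at most a constant factor.

## VIII. CONCLUSION AND FUTURE WORK

We characterized the error that each agent can attain when estimates may be hidden. The order $1/\min_j\epsilon_j$ of SD-Push-Pull is optimal for every observable estimate, and for every agent but the most private one. That agent attains $b+\omega$ for $p\ge3$ by decomposing its decision state, and no protocol does better in order.

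Three questions are not settled here: the factor $n^{1/p}$ between the bounds for $p\le2$, the sharp dependence on $\kappa$, and finite budgets larger than 1.

## IX. APPENDIX

### A. Proof of Lemma 3

Here $t_j$ is the resolution defined by (5), and all expectations are conditional on $\mathcal F$.

For both types of batch, $\mathbb E\hat G_{jk}(u)=G_j(v_{m_j}(u))$. For sampled batches this holds because the increments telescope along the chain and $G_j(0)=0$. By Lemmas 1 and 2, the bias of agent $j$ is at most $3\kappa h_{m_j}\le72\kappa t_j$. The bias of the average is therefore at most $144\kappa\omega'$.

The agents' batches are independent, and those with $m_j=0$ contribute no variance. Fix $j$ with $m=m_j\ge1$, and write $\gamma=\gamma_j(t_j)$.

*Case $p\ge3$.* Put $M=M_{jk}$. For $\ell\le m$ we have $h_\ell\ge t_j$, so
$$\min\{\delta,h_\ell\}/\epsilon_j=h_\ell/\gamma_j(h_\ell)\le h_\ell/\gamma.$$
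With Lemma 1, a vector $Y$ published at level $\ell$ therefore satisfies
$$\mathbb E\|Y\|^2\le Cp^2h_\ell^2\Big(1+\frac{M^2}{w_k^2\gamma^2}\Big).$$
The chain of $u$ has one point at each level. Consequently,
$$\mathbb E\|\hat G_{jk}(u)-\mathbb E\hat G_{jk}(u)\|^2\le Cp^2\Big(\frac1M+\frac M{w_k^2\gamma^2}\Big)\sum_{\ell=1}^m|U_\ell|\,h_\ell^2\,2^{(m-\ell)/2}.$$

Since $w_kI_j(t_j)/8\le M\le\gamma+1$, the factor in parentheses is at most $10/(w_k^2I_j(t_j))$. Since $p\ge3$, Lemma 2 bounds the sum by
$$(3\cdot2^m)^ph_m^2\sum_{\ell=1}^m2^{-(m-\ell)(p-5/2)}\le C\,4^{-p}(r_1/t_j)^p\,t_j^2 .$$
Using $p^24^{-p}\le1$ and equality in (5), the variance of agent $j$ is at most
$$\frac{Ct_j^2}{w_k^2\,\phi_j(t_j)}=\frac{2Cn\omega t_j}{w_k^2}.$$
Summing over $j$, dividing by $n^2$ and applying Lemma 2 gives $C\omega^2/w_k^2$.

*Case $p\le2$.* There is no noise if $\epsilon_j=\infty$. Otherwise, equality in (5) gives $I_j(t_j)=(r_1/t_j)^p>1$, so $\gamma>1$. Since $\epsilon_j\le1$, this forces $\gamma=\epsilon_jt_j/\delta$. By (8), $|U_m|\le4^{-p}\epsilon_jt_j/\delta$. Each noise vector therefore has $L^2$ norm at most $Ct_j/w_k$. The triangle inequality and Lemma 2 complete the proof. ∎

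### B. Proof of Lemma 5

Here $(t_j)$ is the maximizer fixed in Section VI. Write $E_a=E^\sigma_{j,a}$ and $\tau=\tau_j$, and let
$$S=\sum_{a\in V_j}\mathbb E\big(P(E_a\mid\Pi)-P(E_a)\big)^2 .$$

*First bound: privacy.* Suppose $\epsilon_j<\infty$, and write $\gamma=\gamma_j(t_j)$. Any two possible gradients of agent $j$ in (9) differ by at most $\tau\le t_j$, and $\epsilon_j\lceil t_j/\delta\rceil\le2\gamma$. By Lemma 4, the mutual information between its labels and $\Pi$ is at most $8\min\{\gamma,\gamma^2\}$.

Color $V_j$ greedily with at most $25^p$ colors, so that points of one color are more than $12\tau$ apart. The events $E_a$ of one color depend on disjoint sets of labels, so they are independent. The mutual informations between their indicators and $\Pi$ therefore sum to at most $8\min\{\gamma,\gamma^2\}$. By Pinsker's inequality, each term of $S$ is at most half the corresponding mutual information. Hence
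$$S\le4\cdot25^p\min\{\gamma,\gamma^2\}.$$

*Second bound: gradient evaluations.* Whenever agent $j$ evaluates its gradient at a point $x$, reveal all labels of $V_j$ within distance $9\tau$ of $x$. These labels determine the answer. Let $\mathcal H$ be generated by the revealed labels, the seed of agent $j$, and all $W_i$ with $i\ne j$. Then $\Pi$ is $\mathcal H$-measurable.

Each query is determined by the seed, the other $W_i$ and the labels revealed earlier. Given $\mathcal H$, the unrevealed labels therefore retain their prior law. It follows that $P(E_a\mid\mathcal H)=P(E_a)$ unless $a$ lies within $15\tau$ of a query. There are at most $31^pK$ such points, so Jensen's inequality gives
$$S\le\sum_{a\in V_j}\mathbb E\big(P(E_a\mid\mathcal H)-P(E_a)\big)^2\le31^pK .$$

Together, the two bounds give $S\le4\cdot31^pI_j(t_j)$. Since $\pi_{j,a}^{-2}\le4\cdot169^p$ and $16\,(31\cdot169)^p\le10^{5p}$, the lemma follows. ∎
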